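# A Dimension-Free Limit on Robustness to L-infinity Noise Composed with Interpolated Translations in the Strong/Weak Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowe, Thérien, Czarnecki and Zhang showed that, in the $d$-dimensional strong/weak feature model, linear classifiers cannot beat chance against an adversary who moves the strong feature among $d/8$ positions and then adds $\ell_\infty$ noise. They left open what richer classifiers can do. Their theorem treats a spatial transformation as a pixel swap, whereas their experiments interpolate bilinearly. We analyze the bilinear adversary, drawing the pixels that enter the frame as further weak features. Suppose the $\ell_\infty$ budget is at least the mean of a weak feature, and shifts of up to $r$ pixels are allowed, with $r$ a positive integer. We prove that **no classifier has robust accuracy above $\frac12+\frac1{4r-2}$, in any dimension**. At the customary three pixels this is 60%. For translations alone, there are parameters at which 99% becomes attainable in high dimension after any one of three changes: replacing the composition by the union, using nearest interpolation, or restricting the shifts to a fixed finite grid. For translations with an informative strong feature and a vanishing $\ell_\infty$ budget, we also show that the optimal accuracy tends to chance exactly when $r\to\infty$.

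## 1 Introduction

An attacker who can rotate and translate an image (RT), and who can also add small $\ell_\infty$ noise, may well do both. Rowe et al. [1] found experimentally that this composition is much harder to defend against than the union, in which the attacker must pick one. They supported the finding with a theorem in the model of Tsipras et al. [2], where one binary pixel is strongly correlated with the label and $d-1$ Gaussian pixels are weakly correlated with it. The theorem covers linear classifiers and an adversary who can swap the strong pixel into $d/8$ positions. They remark that deep networks might do better.

Two gaps separate this theorem from the experiments. The experimental adversary translates by only three pixels, and it uses bilinear interpolation, so it does not merely move pixels around. Linear classifiers cannot reveal the second gap, because a linear score at a fractional shift is a convex combination of the scores at integer shifts. For general classifiers, we show that interpolation decides the outcome. We make three contributions.

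- We bound the compositional robust accuracy of every classifier by $\frac12+\frac1{4r-2}$ for integer translation budgets $r\ge1$. The bound assumes that the $\ell_\infty$ budget can cancel the weak features and that the scene continues beyond the frame. It needs no rotation and does not depend on $d$.
- We show that composition, interpolation and a continuum of shifts are each needed. For translations with suitable parameters and large $d$, removing any one of them raises the optimal accuracy from at most 60% to at least 99%.
- We determine how far the spatial budget can be reduced for translations with small noise. Every growing budget forces chance accuracy in the limit, and no bounded budget does. We also find the exact exponent of the loss caused by very small shifts.

## 2 Related work

The closest results are those of Rowe et al. [1] and Tramèr and Boneh [3]. Theorem 2 of [3] bounds the accuracy of every classifier by $\frac12+O(N^{-1/2})$ when the strong feature can be moved to $N$ positions. It does so after replacing the binary strong feature with a Gaussian one, and it already applies to the union. We keep the binary feature of [1, 2]. Theorems 4.2 and 4.3 show that no such dimension-free bound then holds for the union, or for composition with integer translations. Theorem 4 of [3] shows that mixing $\ell_\infty$ and RT attacks strictly increases the risk of certain fixed linear classifiers. The same paper separates unions from affine combinations for the pair $\ell_\infty,\ell_1$. Our separation concerns the best classifier for $\ell_\infty$ and RT.

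Other tensions between spatial invariance and adversarial robustness appear in [5, 6]. Grid attacks and fractional shifts are studied empirically in [4, 7]. Work on image scaling attacks [8, 9] studies collisions under one fixed resampling operator. Our collisions use two different operators, and both inputs must be typical of their classes.

Our proofs use several known ideas:

- Bounding robust accuracy by coupling the two classes is the method of [10, 11].
- The filter $B_c$ below is the classical first-order all-pass fractional delay [12].
- It is classical that the phase of a filter cannot be identified from its action on Gaussian noise [13].
- Lemma A.1 is a form of the second-moment criterion for local times [14].
- Detecting interpolation from the loss of variance, as in Theorem 4.2, comes from image forensics [15].

## 3 Preliminaries

A *scene* is an array $x\in\mathbb R^{\mathbb Z^2}$. The classifier sees the *frame* $W=\{-m,\dots,m\}^2$, which has $d=(2m+1)^2\ge9$ pixels. With $R_\theta$ the rotation by $\theta$, an RT transformation is
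$$
(T_{\theta,\delta}x)_j=\sum_{k\in\mathbb Z^2}\Lambda\big(R_\theta(j+\delta)-k\big)\,x_k,\qquad \Lambda(s)=\lambda(s_1)\lambda(s_2).
$$
Except in Proposition 4.5, we take $\lambda(s)=\max(1-|s|,0)$, which is bilinear interpolation. We abbreviate $T_{0,\delta}$ to $T_\delta$. Given budgets $\epsilon$, $\theta^{\max}$ and $r$, the reachable regions follow [1]:
$$
\begin{aligned}
\mathcal A^{\ell_\infty}(x)&=\{x|_W+\Delta:\|\Delta\|_\infty\le\epsilon\},\\
\mathcal A^{\rm RT}(x)&=\{(T_{\theta,\delta}x)|_W:|\theta|\le\theta^{\max},\ \delta\in[-r,r]^2\},\\
\mathcal A^{\cup}(x)&=\mathcal A^{\ell_\infty}(x)\cup\mathcal A^{\rm RT}(x),\\
\mathcal A^{\circ}(x)&=\{z+\Delta:z\in\mathcal A^{\rm RT}(x),\ \|\Delta\|_\infty\le\epsilon\}.
\end{aligned}
$$
A classifier is any Borel map $f:\mathbb R^W\to\{\pm1\}$. Its robust accuracy is $\Pr[f(z)=Y\text{ for all }z\in\mathcal A(X)]$. The event depends on finitely many pixels and has analytic complement, so it is universally measurable. We write $\mathrm{Acc}^*_\circ$ and $\mathrm{Acc}^*_\cup$ for the suprema over all classifiers, and $\Phi$ for the standard normal distribution function.

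## 4 On the Limits of Compositional Robustness for Arbitrary Classifiers

### 4.1 Statistical setting

Let $p\ge\frac12$ and $\eta\ge0$. The label $Y$ is uniform on $\{\pm1\}$. Given $Y$, the pixels are independent, with
$$
X_0=\begin{cases}Y&\text{w.p. }p,\\-Y&\text{w.p. }1-p,\end{cases}\qquad X_j\sim\mathcal N(Y\eta,1)\quad(j\ne0).
$$
The clean image $X|_W$ has exactly the distribution used in [1], where $\eta=\Theta(d^{-1/2})$ and $\epsilon=2\eta$. Pixels that enter the frame are further weak features. Thus, as in the swap model, no border reveals the transformation.

When $\epsilon\ge\eta$, the adversary can subtract the means of the weak features, so no classifier exceeds accuracy $p$. The question is how much of this survives spatial transformations.

### 4.2 A dimension-free bound

**Theorem 4.1 (No classifier is robust to the composition).** *Let $r\ge1$ be an integer and $\epsilon\ge\eta$. For every $d$, every $p\ge\frac12$ and every $\theta^{\max}\ge0$,*
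$$
\mathrm{Acc}^*_\circ\le\frac12+\frac{p-\frac12}{2r-1}.
$$
*In particular, $\mathrm{Acc}^*_\circ\le0.6$ when $r=3$.*

Depth and capacity therefore cannot overcome this adversary. In the notation of [1], the number of reachable positions is $N=(2r+1)^2$, and the advantage over chance is $O(N^{-1/2})$ however small $N$ is relative to $d$.

The mechanism is as follows. Shifts by $a$ and by $1-a$ attenuate each frequency equally, so they differ by an orthogonal filter $U$. A scene $x$ under one shift is then identical to $Ux$ under the other, and $U$ preserves Gaussian white noise. For a fixed $a$, the scene $Ux$ is illegitimate, because its central pixel is almost surely not $\pm1$. But the adversary can tune $a$ continuously until that pixel equals $-x_0$ exactly. We prove that this can be done while keeping both scenes close in distribution to genuine ones (Appendix A).

### 4.3 Weaker adversaries can be defeated

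**Theorem 4.2 (The union is easy).** *Fix $r$ and $\theta^{\max}$, and let $d\to\infty$ with $\eta\le\epsilon\to0$.*

*(a) If $\eta\sqrt{d/\log d}\to\infty$, then $\mathrm{Acc}^*_\cup=p-o(1)$.*

*(b) If $\theta^{\max}=0$, then $\mathrm{Acc}^*_\cup\ge p\,\Phi(\eta\sqrt d)-o(1)$.*

**Theorem 4.3 (Finitely many shifts are easy).** *Let $\theta^{\max}=0$ and $\epsilon\ge\max(\eta,d^{-1/2})$. Restrict the compositional adversary to shifts in a nonempty finite set $\Gamma\subset[-r,r]^2$. Then some classifier, depending on $\Gamma$, has robust accuracy at least $p-C_r|\Gamma|^2\epsilon^{1/6}$, where $C_r$ depends only on $r$.*

Translation with nearest interpolation is the case $\Gamma\subset\mathbb Z^2$.

For example, take $p=1$, $\eta=3/\sqrt d$, $\epsilon=2\eta$, $r=3$ and $\theta^{\max}=0$. For all sufficiently large $d$, the theorems give:

| Adversary | Optimal robust accuracy |
|---|---|
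| Union, bilinear | $\ge0.99$ |
| Composition, nearest | $\ge0.99$ |
| Composition, bilinear, on a fixed $5\times5$ grid of shifts | $\ge0.99$ |
| Composition, bilinear | $\le0.60$ |

With $\eta=(\log d)/\sqrt d$, the first and last rows also hold for $\theta^{\max}=30^\circ$.

### 4.4 How small the spatial budget can be

**Theorem 4.4 (The critical radius has constant order).** *Let $\theta^{\max}=0$, $\eta\le\epsilon$, and fix $p>\frac12$.*

*(a) For every $r$ there is $\alpha=\alpha(r,p)>0$ such that a linear classifier has compositional robust accuracy at least $\frac12+\alpha$ whenever $\epsilon\le\alpha$ and $d\ge1/\alpha$.*

*(b) As $r\to0$, uniformly in $d$ and in $\epsilon\le r$,*
$$
p-\mathrm{Acc}^*_\circ=\exp\Big(-\frac1{2r^2}+O(1/r)\Big).
$$

In this setting, let $d\to\infty$ and $\epsilon\to0$, and let $r$ depend on $d$. Since $\mathrm{Acc}^*_\circ$ is nonincreasing in $r$, Theorems 4.1 and 4.4 give
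$$
\mathrm{Acc}^*_\circ\to\tfrac12\iff r\to\infty,\qquad\qquad \mathrm{Acc}^*_\circ\to p\iff r\to0.
$$

Smoother interpolation does not remove the obstruction.

**Proposition 4.5 (Other kernels).** *Let $\lambda$ be even, compactly supported and $C^1$ on each interval $[k,k+1]$, $k\in\mathbb Z$. Suppose that $\lambda(0)=1$, that $\lambda$ vanishes at the other integers, and that $\lambda'(k-)+\lambda'(k+)\ne0$ for some integer $k\ge1$. If $\epsilon\ge2\eta$, then $\mathrm{Acc}^*_\circ\le\frac12+C_\lambda/r$ for all $d$ and all integers $r\ge2$.*

The usual bicubic kernel and the Lanczos kernels of order at least two satisfy these conditions with $k=1$.

### 4.5 Takeaways

The gap between union and composition observed in [1] can be a property of the data, which no training scheme removes. Modelling spatial transformations as permutations can hide that gap. Grid search can hide it too: the classifier in the third row of the table scores 99% against an exact $\ell_\infty$ attack at every grid point, while its true robust accuracy is at most 60%.

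## 5 Conclusion

In the strong/weak feature model, a few pixels of interpolated translation, composed with enough noise to cancel the weak features, limit every classifier in every dimension. Our results concern the interpolating adversary, so they do not formally contain the swap theorem of [1]. The impossibility proofs use Gaussian weak features and do not cover zero padding, whose borders disclose information about the shift. The 99% guarantees are asymptotic in $d$. We have not determined whether $1/r$ is the true rate at which the advantage vanishes.

## A Proof of Theorem 4.1

**Theorem 4.1, restated.** *If $r\ge1$ is an integer and $\epsilon\ge\eta$, then $\mathrm{Acc}^*_\circ\le\frac12+(p-\frac12)/(2r-1)$.*

The following conventions apply to all the appendices. A *filter* is an operator $(Ux)_j=\sum_ku_kx_{j+k}$ with exponentially decaying real coefficients. We write $\|U\|_1$ and $\|U\|_2$ for the norms of the coefficient sequence $u$, and $e_k$ for the $k$th coordinate vector. Filters commute, and they act on all scenes of polynomial growth, hence almost surely on all scenes below. The adjoint $U^*$ has the reflected coefficients, so $T_\delta^*=T_{-\delta}$. A filter is *orthogonal* if $U^*U=I$. Such a filter preserves *white noise*, the array of independent standard normals.

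Let $\bar X$ be $X$ with $Y\eta$ subtracted from every weak pixel. Let $\nu_\pm$ be the law of white noise with its central pixel set to $\pm1$. For $|\rho|<1$, define the Mehler kernel
$$
K(\rho;b,b')=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{b^2}2-\frac{(b-\rho b')^2}{2(1-\rho^2)}\Big).
$$

The first lemma measures how visible it is that white noise satisfies one randomly chosen linear equation.

**Lemma A.1.** *Let $\gamma$ be the law of white noise $\xi$ on a countable set. Let $(v,b)$ be independent of $\xi$, with $v$ a random unit vector in $\ell^2$ and $b$ a bounded random number. Let $(v',b')$ be an independent copy, put $\rho=\langle v,v'\rangle$, and suppose $\mathbb E(1-\rho^2)^{-1/2}<\infty$. Then the law $Q$ of $Z=\xi+(b-\langle v,\xi\rangle)v$ has a density $L$ with respect to $\gamma$, and*
$$
\int L^2\,d\gamma\le\chi:=\mathbb E\,K(\rho;b,b').
$$

*Proof.* For $0<t<1$, let $Q_t$ be the law of $tZ+\sqrt{1-t^2}\,\xi'$, with $\xi'$ fresh white noise. Given $(v,b)$, this is white noise except that its component along $v$ is $\mathcal N(tb,1-t^2)$. So $Q_t$ has density $L_t(x)=\mathbb E\,K(t;\langle v,x\rangle,b)$.

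Let $h_n$ be the orthonormal Hermite polynomials. Mehler's formula states that $K(t;s,b)=\sum_nt^nh_n(s)h_n(b)$. Also, $\int h_n(\langle v,x\rangle)h_l(\langle v',x\rangle)\,d\gamma=\rho^n\mathbf 1_{n=l}$. Therefore $\int L_t^2\,d\gamma=\mathbb E\,K(t^2\rho;b,b')$. The integrand is at most $e^{b^2/2}(1-\rho^2)^{-1/2}$, so this tends to $\chi$ as $t\to1$.

For every bounded continuous $g$,
$$
\Big|\int g\,dQ\Big|=\lim_{t\to1}\Big|\int gL_t\,d\gamma\Big|\le\sqrt\chi\,\|g\|_{L^2(\gamma)}.
$$
The Riesz representation theorem gives $L$. ∎

Call an orthogonal filter $U$ *admissible* if $T_\delta=T_{\delta'}U$ for some $\delta,\delta'$ in
$$
D=\{\delta\in[-r,r]^2:\eta\|T_\delta\|_1\le\epsilon\}.
$$
For bilinear interpolation $\|T_\delta\|_1=1$, so $D=[-r,r]^2$ whenever $\epsilon\ge\eta$. If $|u_0|<1$, we associate with $U$ the pair
$$
v=\frac{u-u_0e_0}{\sqrt{1-u_0^2}},\qquad b=-\sqrt{\frac{1+u_0}{1-u_0}}.\tag{1}
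$$
When $x_0=1$, the equation $(Ux)_0=-1$ is equivalent to $\langle v,x\rangle=b$.

**Lemma A.2.** *Suppose that the pair (1) of a random admissible filter satisfies the hypotheses of Lemma A.1. Then*
$$
\mathrm{Acc}^*_\circ\le\frac12+\Big(p-\frac12\Big)\min\Big\{\sqrt{\chi-1},\ 1-\frac1{2\chi}\Big\}.
$$

*Proof.* Fix $f$. Let $A_\pm$ be the set of scenes $x$ such that $f((T_\delta x)|_W)=\pm1$ for all $\delta\in D$. For $\delta\in D$ we have $\|T_\delta X-T_\delta\bar X\|_\infty\le\epsilon$. Hence, if $f$ is robustly correct, then $\bar X\in A_Y$.

Given $Y=\pm1$, the law of $\bar X$ is $(1-p)(\nu_++\nu_-)+(2p-1)\nu_\pm$. The sets $A_+$ and $A_-$ are disjoint, so the robust accuracy is at most
$$
(1-p)+\Big(p-\frac12\Big)\big(\nu_+(A_+)+\nu_-(A_-)\big).\tag{2}
$$

Draw $U$, and then draw white noise $x$ conditioned on $x_0=1$ and $(Ux)_0=-1$. By Lemma A.1, applied on $\mathbb Z^2\setminus\{0\}$, the law $Q_+$ of $x$ has a density with respect to $\nu_+$ whose second moment is at most $\chi$.

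Put $x'=Ux$. Since $U$ is orthogonal, given $U$ this is white noise conditioned on $x'_0=-1$ and $(U^*x')_0=1$. It therefore has the same law as $(-x_{-j})_j$. The map $x\mapsto(-x_{-j})_j$ sends $\nu_+$ to $\nu_-$. So the law $Q_-$ of $x'$ satisfies the same density bound with respect to $\nu_-$.

Since $T_\delta x=T_{\delta'}x'$, the events $x\in A_+$ and $x'\in A_-$ are incompatible. Thus
$$
Q_+(A_+)+Q_-(A_-)\le1.
$$
By Cauchy–Schwarz, $Q_\pm$ is within total variation distance $\frac12\sqrt{\chi-1}$ of $\nu_\pm$. Hence $\nu_+(A_+)+\nu_-(A_-)\le1+\sqrt{\chi-1}$.

Cauchy–Schwarz also gives $Q_\pm(E)^2\le\chi\,\nu_\pm(E)$ for every event $E$. As $Q_+(A_+^c)+Q_-(A_-^c)\ge1$, we get $\nu_+(A_+^c)+\nu_-(A_-^c)\ge1/(2\chi)$. Substituting each bound in (2) proves the lemma. ∎

**The filters.** We first work in one dimension, with $(Sx)_j=x_{j+1}$. For $c\in[0,1)$ and $a=c/(1+c)$,
$$
T_a=\frac{I+cS}{1+c},\qquad T_{1-a}=\frac{cI+S}{1+c}.
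$$
Their ratio is
$$
B_c=(cI+S)(I+cS)^{-1}=cI+(1-c^2)\sum_{i\ge1}(-c)^{i-1}S^i.
$$
It is orthogonal, because $|c+z|=|1+cz|$ when $|z|=1$. For $1\le k\le2r-1$,
$$
T_{k-r+1-a}=T_{-r+a}\,S^kB_c,
$$
and both shifts lie in $[-r,r]$. Taking adjoints gives the corresponding identity for $(S^kB_c)^*$.

Let $c=\sin\psi$, with $\psi$ uniform on $[0,\pi/2)$. Choose uniformly among the $M=4r-2$ filters $S^kB_c$ and $(S^kB_c)^*$, where $1\le k\le2r-1$. The first kind is supported on positive indices and the second on negative indices. Let $\varrho$ be the inner product of the coefficient sequences of two independent draws. Put
$$
g_n=4^{-n}\binom{2n}n=\mathbb E\sin^{2n}\psi=\mathbb E\cos^{2n}\psi\le\frac1{\sqrt{\pi n}}.
$$

**Lemma A.3.** *We have $0\le\mathbb E\varrho\le1/M$ and $\mathbb E\varrho^2\le1/M$. For $n\ge2$, we have $\mathbb E\varrho^{2n}\le1.2/(M\sqrt n)$.*

*Proof.* The mean filter is $(F+F^*)/M$, where $F=\mathbb E[B_c]\sum_{k=1}^{2r-1}S^k$. Each $B_c$ is orthogonal, so $\|F\|_2^2\le M/2$. The supports of $F$ and $F^*$ are disjoint. Hence $\mathbb E\varrho=\|F+F^*\|_2^2/M^2\in[0,1/M]$.

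Let $\varrho_j$ be the coefficient of $S^j$ in $B_{c'}B_c^*$, where $c'=\sin\psi'$ belongs to the second draw. Draws of opposite kinds have $\varrho=0$, and draws of the same kind have $\varrho=\varrho_{k-k'}$. Consequently,
$$
\mathbb E\varrho^{2n}\le J_n/M,\qquad J_n:=\mathbb E\sum_{j\in\mathbb Z}\varrho_j^{2n}.
$$
Orthogonality gives $J_1=1$. Summing geometric series gives
$$
\varrho_0=cc'+\frac{(1-c^2)(1-c'^2)}{1-cc'},\qquad
\varrho_j=(1-c'^2)(-c')^{j-1}\frac{c-c'}{1-cc'}\quad(j\ge1).
$$
The formula for $\varrho_{-j}$ is the same with $c$ and $c'$ exchanged.

*The term $j=0$.* Since $1-cc'\ge\sqrt{(1-c^2)(1-c'^2)}$, we have $0\le\varrho_0\le\cos(\psi-\psi')$. The variable $|\psi-\psi'|$ has density $\frac4\pi-\frac{8t}{\pi^2}$ on $[0,\pi/2]$. Using $t\ge\sin t$, we obtain
$$
\mathbb E\varrho_0^{2n}\le2g_n-\frac8{\pi^2(2n+1)}.
$$

*The terms $j\ge1$.* Since $|c-c'|/(1-cc')\le\max(c,c')$,
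$$
\sum_{j\ge1}\varrho_j^{2n}\le(1-c'^2)^{2n-1}\max(c,c')^{2n}.
$$
The event $c\ge c'$ contributes at most $g_ng_{2n-1}$ to the expectation. On the event $c<c'$, put $s=c'^2$. The right side is then
$$
s(1-s)\,[s(1-s)^2]^{n-1}\le s(1-s)(4/27)^{n-1}.
$$
Now $\mathbb E[s(1-s)]=\frac18$. Replacing both angles by their complements preserves $s(1-s)$ and reverses their order. So this event contributes at most $\frac1{16}(4/27)^{n-1}$.

The terms $j\le-1$ contribute equally, and therefore
$$
J_n\le2g_n+2g_ng_{2n-1}-\frac8{\pi^2(2n+1)}+\frac18\Big(\frac4{27}\Big)^{n-1}.
$$
With $g_2=\frac38$, $g_3=\frac5{16}$ and $g_5=\frac{63}{256}$, this gives $J_2<0.841<1.2/\sqrt2$ and $J_3<0.666<1.2/\sqrt3$. For $n\ge4$, the four terms give
$$
J_n\le\frac{1.129}{\sqrt n}+\frac{0.482-0.360+0.002}n\le\frac{1.191}{\sqrt n}.\qquad∎
$$

**Completing the proof.** Let $U$ be the tensor product of two independent draws, one for each axis. It is admissible and has $u_0=0$, so $v=u$ and $b=-1$. The overlap $\rho$ is a product of two independent copies of $\varrho$.

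For $|\rho|<1$ we have $e^{\rho/(1+\rho)}\le\min(1+\rho,\sqrt e)$ and $(1-\rho^2)^{-1/2}=1+\sum_{n\ge1}g_n\rho^{2n}$. Hence
$$
K(\rho;-1,-1)=\frac{e^{\rho/(1+\rho)}}{\sqrt{1-\rho^2}}\le1+\rho+\sqrt e\sum_{n\ge1}g_n\rho^{2n}.
$$
By Lemma A.3, the series has finite expectation, so Lemma A.1 applies. Using $\sum_{n\ge2}n^{-3/2}<1.613$, we get
$$
\chi-1\le\frac1{M^2}\Big[1+\sqrt e\Big(\frac12+\frac{1.44}{\sqrt\pi}\sum_{n\ge2}n^{-3/2}\Big)\Big]<\frac{3.99}{M^2}.
$$
Thus $\sqrt{\chi-1}\le2/M=1/(2r-1)$, and Lemma A.2 proves the theorem. ∎

## B Proof of Theorem 4.2

The classifier uses the strong pixel if the image looks untransformed, and the weak pixels otherwise. Write $\mathrm{rms}(z)=\|z\|_2/\sqrt d$ and $\mathrm{av}(z)=d^{-1}\sum_jz_j$, both computed on $W$. Let $\omega=(\theta,\delta)$ denote a pose. For white noise $\xi$, let $s_\omega^2=\mathbb E\,\mathrm{rms}(T_\omega\xi)^2$.

**Lemma B.1.** *There is $\mu=C_r\sqrt{(\log d)/d}$ such that, with probability $1-o(1)$, every allowed pose satisfies*
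$$
|\mathrm{rms}(T_\omega X)-s_\omega|\le\eta+\mu,\qquad|\mathrm{av}(T_\omega X)-Y\eta|\le\mu.
$$

*Proof.* The matrix $T_\omega$ is nonnegative, with row sums $1$. Its column sums are at most $9$, because a $2\times2$ square contains at most nine points of a rotated unit lattice. So its $\ell^2$ operator norm is at most $3$.

Both $\mathrm{rms}(T_\omega\xi)$ and $\mathrm{av}(T_\omega\xi)$ are therefore $3/\sqrt d$-Lipschitz in $\xi$. The first has mean within $3/\sqrt d$ of $s_\omega$, by the Gaussian Poincaré inequality. The second has mean zero. Gaussian concentration and a union bound show that both deviations are $O(\sqrt{(\log d)/d})$ on a $d^{-2}$-net of $O(d^6)$ poses.

With high probability, the $O(d)$ relevant coordinates of $\xi$ are all $O(\sqrt{\log d})$. Rounding a pose to the net moves each sampling point by $O(d^{-3/2})$. It thus changes each output pixel, and $s_\omega$, by $o(1/d)$. So the bounds hold for all poses.

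Finally, write $X=\xi+Y\eta\mathbf 1+(X_0-\xi_0-Y\eta)e_0$. The second term is fixed by $T_\omega$. The image of the third has $\ell^1$ norm $O(\sqrt{\log d})$. ∎

Let $\tau=2\epsilon+\mu$, which tends to zero. Say that $z$ *passes* if $\mathrm{rms}(z)\ge1-\tau$ and $\big||z_0|-1\big|\le\epsilon$. Output $\operatorname{sign}z_0$ if $z$ passes, and $\operatorname{sign}\mathrm{av}(z)$ otherwise. We work on the event of Lemma B.1.

Every $z\in\mathcal A^{\ell_\infty}(X)$ passes, because the identity pose has $s_\omega=1$. It receives the label $X_0$.

Now suppose that $z=(T_\omega X)|_W$ passes. Then $s_\omega\ge1-2\tau$. Let $q(j)=R_\theta(j+\delta)$, and let $t(j)$ be the $\ell_\infty$ distance from $q(j)$ to $\mathbb Z^2$. Since $a^2+(1-a)^2\le1-\min(a,1-a)$ on $[0,1]$, the variance of $(T_\omega\xi)_j$ is at most $1-t(j)$. So the average of $t$ over $W$ is at most $4\tau$.

The identity $q(0)=2q(j)-q(2j)$ gives $t(0)\le2t(j)+t(2j)$. Averaging over the at least $d/9$ indices with $\|j\|_\infty\le m/2$ yields $t(0)\le108\tau$.

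Thus $z_0$ is a convex combination of pixels from a finite set $P$ depending only on $r$, with weight $1-O(\tau)$ on a single $k\in P$. With probability $1-o(1)$, we have $\max_P|X_j|\le\tau^{-1/4}$, and no weak pixel in $P$ is within $\sqrt\tau+\epsilon$ of $\pm1$. The first property gives $|z_0-X_k|\le\sqrt\tau$ for large $d$. The second then forces $k=0$. So every passing image receives the label $X_0$.

It remains to treat RT images that do not pass. In case (a), $\eta>\mu$ for large $d$, so they all receive the label $Y$. The accuracy is therefore $p-o(1)$.

In case (b), $\sum_jz_j$ is a convex combination of the sums of $X$ over boundedly many integer translates of $W$. For large $d$, each differs from the sum over $W$ by a centered Gaussian of variance $O(\sqrt d)$. Given $X_0=Y$, we have $Y\sum_WX_j\sim\mathcal N(1+(d-1)\eta,\,d-1)$. So all these sums have sign $Y$ with conditional probability $\Phi(\eta\sqrt d)-o(1)$. ∎

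## C Proof of Theorem 4.3

By enlarging $C_r$, we may assume that $\epsilon$ is small in terms of $r$. Put $n=\lceil\epsilon^{-2/5}\rceil$ and $\tau=\epsilon^{1/6}$.

We first build an approximate inverse of each shift. In one dimension, $T_\delta=S^i(I-F)/(1+c)$, where $i$ is an integer nearest to $\delta$, $F=-cS^{\pm1}$ and $c\in[0,1]$. Define
$$
H_\delta=(1+c)S^{-i}\sum_{l=0}^{n-1}\Big(1-\frac ln\Big)F^l,\qquad\text{so that}\qquad H_\delta T_\delta=I-\frac1n\sum_{l=1}^nF^l.
$$
In two dimensions, take tensor products. Then $\|H_\delta\|_1\le(n+1)^2$ and $H_\delta T_\delta=I+E_\delta$. Here $\|E_\delta\|_2\le2/\sqrt n$, and $E_\delta$ has central coefficient zero.

The classifier outputs $+1$ exactly when $|(H_{\delta'}z)_0-1|\le\tau$ for some $\delta'\in\Gamma$. It reads only pixels of $W$, since $n\le d^{1/5}+1$ and $d\ge\epsilon^{-2}$ is large. If $z$ is reached using the shift $\delta$, then
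$$
|(H_{\delta'}z)_0-(H_{\delta'}T_\delta\bar X)_0|\le2\epsilon(n+1)^2\le\tau/2.
$$

Suppose $X_0=1$. Taking $\delta'=\delta$ shows that the output is always $+1$, unless $|(E_\delta\bar X)_0|>\tau/2$ for some $\delta\in\Gamma$. That has probability at most $2|\Gamma|e^{-n\tau^2/32}\le|\Gamma|\tau$.

Suppose $X_0=-1$. The output is always $-1$, unless $|(G\bar X)_0|\le2\tau$ for one of the $|\Gamma|^2$ filters $G=H_{\delta'}T_\delta+I$. A bilinear shift has at most four nonzero coefficients, which are nonnegative and sum to one. Hence
$$
\|G\|_2\ge\|T_{\delta'}G\|_2=\|T_\delta+T_{\delta'}+E_{\delta'}T_\delta\|_2\ge\frac12-\frac2{\sqrt n}\ge\frac13.
$$
So $(G\bar X)_0$ is a possibly degenerate Gaussian with second moment at least $\frac19$. Either its standard deviation or the absolute value of its mean is at least $\frac16$. In both cases its law has density bounded by an absolute constant on $[-\frac1{12},\frac1{12}]$. Each of the $|\Gamma|^2$ events therefore has probability $O(\tau)$.

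The classifier thus outputs $X_0$ on the whole reachable region, except with probability $O(|\Gamma|^2\tau)$. ∎

## D Proof of Theorem 4.4

**Part (a).** We use the standard logarithmic cutoff in the plane,
$$
w_j=\max\Big(0,\ 1-\frac{\log(1+|j|)}{\log h}\Big).
$$
Let $k$ range over the integer shifts with $\|k\|_\infty\le\lceil r\rceil$. The difference $w_{j+k}-w_j$ is $O_r(1/((1+|j|)\log h))$, and it vanishes for $|j|>h+|k|$. Its squared $\ell^2$ norm is therefore $O_r(1/\log h)$.

Given $\kappa\in(0,\frac12]$, choose $h$ so that all these norms are at most $\kappa$ and $\sigma:=\|w-e_0\|_2\ge1$. Assume that $W$ contains the support of $w$ and that $\epsilon\|w\|_1\le\kappa$. Let $f(z)=\operatorname{sign}\langle w,z\rangle$.

By symmetry, condition on $Y=1$. The means of the weak pixels only increase the score. Put $Z=\langle w-e_0,\bar X\rangle/\sigma$, a standard normal. Then
$$
\langle w,T_k\bar X\rangle=(1+\alpha_k)X_0+(\sigma+\beta_k)Z+V_k.
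$$
Here $|\alpha_k|,|\beta_k|\le\kappa$, and the $V_k$ are centered Gaussians of variance at most $\kappa^2$, jointly independent of $(X_0,Z)$.

Fractional shifts give convex combinations of these scores. So every reachable score is at least $X_0+\sigma Z-\kappa|Z|-G$, where $G=2\kappa+\max_k|V_k|$ satisfies $\mathbb EG=O_r(\kappa)$. This lower bound is positive once $Z$ exceeds both numbers $(G-X_0)/(\sigma\pm\kappa)$. Both are at most
$$
\frac{G-X_0+2\kappa(G+1)}\sigma\le\frac{3G-X_0}\sigma.
$$
Since $\Phi(t)\ge\frac12+\frac t3$ on $[0,1]$, the accuracy is at least
$$
\mathbb E\,\Phi\Big(\frac{X_0-3G}\sigma\Big)\ge\frac12+\frac{(2p-1)/3-O_r(\kappa)}\sigma.
$$
Choosing $\kappa$ small in terms of $r$ and $p$ proves (a).

**Part (b): a classifier.** Let
$$
f(z)=\operatorname{sign}\Big(z_0-\frac r2\sum_{|j|=1}z_j\Big).
$$
The score of $T_\delta\bar X$ is affine in each coordinate of $\delta$ on $[-r,0]$ and on $[0,r]$. Its extremes therefore occur in $\{-r,0,r\}^2$.

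At each of these nine shifts, the coefficient of $X_0$ is $1+O(r)$. The four neighboring pixels have coefficients $\pm\frac r2+O(r^2)$. The remaining nonzero coefficients are bounded in number and are $O(r^2)$. So the weak pixels contribute a centered Gaussian of variance $r^2(1+O(r))$. Their means and the $\ell_\infty$ noise change the score by $O(r)$. Given $X_0=Y$, the probability of a robust error is thus at most $9\exp(-(1-O(r))/(2r^2))$.

**Part (b): the matching bound.** In one dimension, $T_a=T_{-a}\,SB_c^*$ for $a=c/(1+c)\le c$. The filter $SB_c^*$ has coefficients $c$, $1-c^2$ and $-c(1-c^2)$ at the indices $1$, $0$ and $-1$.

Draw $(c_1,c_2)$ uniformly from $[r-r^2,r]^2$, and let $U=SB_{c_1}^*\otimes SB_{c_2}^*$. This filter is admissible. It has $u_0=(1-c_1^2)(1-c_2^2)$, so $1-u_0=2r^2(1+O(r))$. By (1),
$$
b^2\le r^{-2}+O(1/r),\qquad v_{(1,0)}=\tfrac12+O(r),\qquad v_{(0,1)}=\tfrac12+O(r).
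$$
The parameters can be recovered from $v$, since $c_1=-v_{(-1,1)}/v_{(0,1)}$ and $c_2=-v_{(1,-1)}/v_{(1,0)}$.

For small $r$, two independent draws therefore satisfy $|(c_1,c_2)-(c_1',c_2')|\le C\|v-v'\|_2$ and $\|v+v'\|_2\ge\frac12$. Now $2\sqrt{1-\rho^2}=\|v-v'\|_2\|v+v'\|_2$. The expected inverse distance between two uniform points in a square of side $r^2$ is $O(r^{-2})$. Hence
$$
\chi\le e^{\sup b^2/2}\,\mathbb E(1-\rho^2)^{-1/2}\le\exp\Big(\frac1{2r^2}+O(1/r)\Big).
$$
Lemma A.2 gives $p-\mathrm{Acc}^*_\circ\ge(p-\frac12)/(2\chi)$, as required. ∎

## E Proof of Proposition 4.5

All constants here depend only on $\lambda$. Choose $a_0\in(0,1)$ small enough that $\|T_a-I\|_1\le\frac12$ for $a\in[0,a_0]^2$. A Neumann series defines the filter $V_a=T_{-a}^{-1}T_a$, which is orthogonal because $T_{-a}=T_a^*$. Its coefficients form a $C^1$ function of $a$ with values in $\ell^1$, and $\|V_a\|_1\le3$.

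Draw $a$ uniformly from $[0,a_0]^2$ and $k$ uniformly from $\{1,\dots,r-1\}^2$, and put $U=T_kV_a$. Then $T_{k+a}=T_{-a}U$. Both shifts have coefficient $\ell^1$ norm at most $2$, so $U$ is admissible.

At $a=0$ we have $u=e_k$. The two partial derivatives of $u$ there are supported on the two axis-parallel lines through $k$. Their coefficient at offset $l$ from $k$ is $-\lambda'(l-)-\lambda'(l+)$. They are nonzero by assumption, and they vanish at $k$ because $\lambda$ is even, so they are orthogonal. Neither line contains the origin. Hence the vector $v$ of (1) has the same partial derivatives at $a=0$.

The derivatives of $v$ are continuous in $a$, uniformly in $k$. After shrinking $a_0$, we therefore have, for all $k$,
$$
\|v_{k,a}-e_k\|_2\le\tfrac1{10},\qquad\|v_{k,a}-v_{k,a'}\|_2\ge|a-a'|/C,\qquad|b|\le2,\qquad|v_j|\le2|u_j|.
$$

Consider two independent draws. If $k=k'$, then $\rho>0$ and $K(\rho;b,b')\le e^2(1-\rho^2)^{-1/2}\le C/|a-a'|$. This has finite mean, and the event $k=k'$ has probability $(r-1)^{-2}$.

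If $k\ne k'$, then $|\rho|\le\frac14$, so $K(\rho;b,b')\le1+C|\rho|$. For fixed $k,a,a'$, the sum of $|\rho|$ over $k'$ is at most $4\|V_a\|_1\|V_{a'}\|_1\le36$.

Together these give $\chi-1\le C/(r-1)^2$, and Lemma A.2 completes the proof. ∎
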